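\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}:\ }

\begin{document}

\title{An explicit bound of overfitting for tanh MLP regression with bounded input weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilayer perceptron (MLP) with redundant hidden units fits part of the noise. The usual bounds on this overfitting are either asymptotic or grow with the number $n$ of observations. We consider one hidden layer of $k$ tanh units whose input weights have norm at most $B$, and arbitrary inputs of norm at most $R$ in $\mathbb R^d$. For independent sub-Gaussian noise of scale $\sigma$, we prove that the gain in the sum of squared errors is, with high probability and for all $k$ at once, at most of order $\sigma^2\left((kd)^4+kd^2\log(1+BR)\right)$. The constant is absolute, and no bound on the biases or output weights is needed. For such noise and bounded inputs, the penalty $u_nk^4/n$ therefore finds the true number of hidden units without any a priori upper bound on it. The sequence $u_n$ may diverge arbitrarily slowly, and must be negligible compared with the squared distance, summed over the sample, from the true function to the smaller networks. We also give explicit penalties for noise with exponential moments or with finite variance only.
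\end{abstract}

\section{Introduction}
To choose the number of hidden units of an MLP by a penalized mean square error (MSE), one has to know how much the redundant units can reduce this error. Classical asymptotics do not apply, because these units are not identifiable. For unbounded weights, Fukumizu \cite{Fuk} shows that two redundant units already give a likelihood ratio of order at least $\log n$. For compact parameter sets, Rynkiewicz \cite{R12} obtains the consistency of penalized least squares. His theorem concerns i.i.d.\ data, noise with exponential moments and a Donsker class of generalized derivative functions, and it needs a known upper bound $K$ on the number of units. In \cite{R16} he requires only a finite variance and describes the limit law of the overfitting. Watanabe \cite{Wat} gives limit laws for general analytic models with i.i.d.\ data. These limits are taken for a fixed architecture, and they depend on the true function and on the law of the inputs.

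Finite-sample results, such as those of Barron \cite{Bar} and of Barron, Birg\'e and Massart \cite{BBM}, handle all the sizes at once, but their penalties for MLP models contain a factor $\log n$. Gassiat and van Handel \cite{GvH} remove the upper bound on the order with penalties in $\log\log n$, for i.i.d.\ data and under entropy assumptions which they apply to location mixtures. Mendes \cite{Men} treats order selection for dependent data by martingale inequalities and bracketing entropy. We know of no published bound for MLP models which is free of $n$, uniform over the inputs and the true function, and explicit in the size of the network.

In this paper we prove such a bound for tanh units with bounded input weights. It is polynomial in the size of the network if the noise has exponential moments. For bounded inputs, it removes from the theorem of \cite{R12} the Donsker assumption, the i.i.d.\ assumption, the bounds on biases and output weights and, with explicit penalties, the upper bound $K$. It also bounds the probability of error for each $n$. The main step compares the volume of a holomorphic image in projective space with the part of this volume lying near the boundary. This comparison involves only $d$ networks at a time, so that Khovanskii's bound \cite{Kho} makes it explicit.

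Section 2 describes the model and section 3 gives the inequality. Section 4 applies it to the choice of the number of hidden units. Section 5 shows on two examples what cannot be improved. The geometric estimate is proved in the appendix.

\section{The model}
For $x\in\mathbb R^d$, an MLP with $k$ hidden units computes
\[
f_\theta(x)=c_0+\sum_{l=1}^kc_l\tanh\left(w_l^Tx+b_l\right).
\]
Logistic units reduce to this form by a change of parameters. We fix $B>0$ and write $|\cdot|$ for the Euclidean norm. For each integer $1\le k\le K$, where $K=\infty$ is allowed, $\Theta_k$ is any non-empty set of parameters such that $|w_l|\le B$ for all $l$. The observations are
\[
y_i=f_{\theta^0}(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad\theta^0\in\Theta_{k^0}.
\]
The inputs form an arbitrary sequence. If they are random, the assumptions on the noise and the finite-sample bounds are understood conditionally on the whole sequence. The $\varepsilon_i$ are independent and centered, and satisfy one of the following:
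\begin{description}
\item[(N$_\alpha$)] $E\exp(|\varepsilon_i/\sigma|^\alpha)\le2$ for all $i$, with $\alpha=2$ (sub-Gaussian noise) or $\alpha=1$ (exponential moments).
\item[(V)] $E\varepsilon_i^2\le\sigma^2$ for all $i$.
\end{description}
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Least squares and overfitting}
The MSE is $E_n(\theta)=\frac1n\sum_{i=1}^n(y_i-f_\theta(x_i))^2$. For $k\ge k^0$, the overfitting is
\[
V_n(k)=\sup_{\theta\in\Theta_k}n\left(E_n(\theta^0)-E_n(\theta)\right).
\]
Put $\|g\|_n^2=\sum_{i=1}^ng(x_i)^2$, without normalization, and $\langle\varepsilon,g\rangle=\sum_{i=1}^n\varepsilon_ig(x_i)$. For $g=f_\theta-f_{\theta^0}$,
\begin{equation}\label{basic}
n\left(E_n(\theta^0)-E_n(\theta)\right)=2\langle\varepsilon,g\rangle-\|g\|_n^2 .
\end{equation}

\section{An explicit bound for the MSE}
Let $\mathcal G_k$ be the set of all MLP functions with $2k$ units and $|w_l|\le B$. It is stable under multiplication by real numbers, and contains the difference of any two of our networks with at most $k$ units. Define
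\[
\mathcal D_k=\left\{\frac{(g(x_1),\dots,g(x_n))}{\|g\|_n}:\ g\in\mathcal G_k,\ \|g\|_n>0\right\},
\qquad W_k=\sup_{v\in\mathcal D_k}\sum_{i=1}^n\varepsilon_iv_i .
\]
The set $\mathcal D_k$ is an empirical version of the generalized derivative functions of \cite{R16}. As in Lemma 2.1 of that paper, (\ref{basic}) gives
\begin{equation}\label{VW}
V_n(k)\le W_k^2\qquad(k\ge k^0).
\end{equation}

\head{Inequality}
{\it There is an absolute constant $C_0$ with the following property. Let $n\ge1$ and $|x_i|\le R$ for $i\le n$, and put
\[
H_k=(kd)^4+kd^2\log(1+BR).
\]
\begin{itemize}
\item[(a)] Under {\bf (N$_\alpha$)}, for every $t>0$, with probability at least $1-e^{-t}$,
\[
W_k^2\le\Gamma_t(k):=C_0\sigma^2(H_k+t)^{2/\alpha}\quad\mbox{for all }k\ge1.
\]
\item[(b)] Under {\bf (V)}, $EW_k^2\le\sigma^2e^{C_0k^2d^3}(1+BR)^d$ for all $k\ge1$.
\end{itemize}}

The proof uses the leverages $h_i=\sup_{v\in\mathcal D_k}v_i^2$. Their sum is a total sensitivity in the sense of Langberg and Schulman \cite{LS}. For a linear model it is at most the dimension, but for a non-linear one it can be as large as $n$. The following estimate, proved in the appendix, is the core of the paper.

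\head{Lemma 1}
{\it If $|x_i|\le R$ for $i\le n$, then $\ 1\le\sum_{i=1}^nh_i\le e^{Ck^2d^3}(1+BR)^d$.}

\medskip
We turn it into an entropy bound by the random extraction argument of Dudley and Pollard (see \cite{VW}, section 2.6, for bounds of this type).

\head{Lemma 2}
{\it Let $q_i\ge0$, $Z=\sum_iq_ih_i>0$ and $0<\eta\le1$. If $M$ vectors of $\mathcal D_k$ satisfy $\sum_iq_i(v_i-v_i')^2\ge\eta^2Z$ pairwise, then}
\[
\log M\le C\left(k^4d^2+kd\log(1/\eta)\right).
\]
\head{Proof}
We use the bound of Karpinski and Macintyre \cite{KM}, in the form of \cite[Theorem 8.13]{AB}. A feed-forward network with $p$ parameters and $s$ computation units, logistic except for a threshold output unit, produces on $m\ge p$ points at most
\[
2^{(ps)^2/2}(18ps^2)^{5ps}(em/p)^p
\]
patterns. We treat a level $t$ as an extra input of the output unit. Then, for any $m\ge1$ pairs $(x,t)$, the indicators of $g(x)>t$ form at most $e^{Ck^4d^2}m^D$ patterns as $g$ runs over $\mathcal G_k$, where $D=Ckd$.

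Draw $i$ with probability $q_ih_i/Z$, then $t$ uniformly in $[-\sqrt{h_i},\sqrt{h_i}]$. Since $|v_i-v_i'|\le2\sqrt{h_i}$, the level $t$ separates $v_i$ from $v_i'$ with probability
\[
\sum_i\frac{q_i\sqrt{h_i}\,|v_i-v_i'|}{2Z}\ge\sum_i\frac{q_i(v_i-v_i')^2}{4Z}\ge\frac{\eta^2}4 .
\]
We may assume $M\ge3$. With positive probability, $m=\lceil8\eta^{-2}\log M\rceil$ independent draws separate all the pairs. Hence
\[
\log M\le Ck^4d^2+D\log(9\eta^{-2}\log M),
\]
and we conclude with $D\log\log M\le D\log(2D)+\frac12\log M$. $\blacksquare$

\head{Proof of the inequality}
(a) By Lemma 1, and Lemma 2 with $q_i=1$, the set $\mathcal D_k$ has for each $j\ge0$ a $2^{-j}$-net $\mathcal N_j$ with $\log\#\mathcal N_j\le C(1+j)H_k$. Put $\mathcal N_{-1}=\{0\}$. Every $v\in\mathcal D_k$ is the sum over $j\ge0$ of links from $\mathcal N_{j-1}$ to $\mathcal N_j$, of length at most $3\cdot2^{-j}$. The inequalities of Hoeffding ($\alpha=2$) and Bernstein ($\alpha=1$) give, for $\xi\in\mathbb R^n$ and $s\ge1$,
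\[
P\left(\Big|\sum_i\varepsilon_i\xi_i\Big|>C\sigma|\xi|s^{1/\alpha}\right)\le e^{-s}.
\]
We apply this to each link of level $j$, with $s_j=\log(\#\mathcal N_j\,\#\mathcal N_{j-1})+j+1+k+t$. Outside an event of probability at most $e^{-k-t}$,
\[
0\le W_k\le C\sigma\sum_{j\ge0}2^{-j}s_j^{1/\alpha}\le C\sigma(H_k+t)^{1/\alpha},
\]
because $k\le H_k$. It remains to sum the probabilities over $k\ge1$.

(b) By symmetrization, $EW_k^2\le4E\sup_{v\in\mathcal D_k}(\sum_ir_i\varepsilon_iv_i)^2$, where the $r_i$ are independent random signs. Condition on the noise and take $q_i=\varepsilon_i^2$. The process is then sub-Gaussian for the seminorm $(\sum_iq_iv_i^2)^{1/2}$, in which $\mathcal D_k$ has radius at most $\sqrt Z$. The same chaining, with the $2^{-j}\sqrt Z$-nets of Lemma 2, bounds the conditional second moment of the supremum by $Ck^4d^2Z$. Finally $EZ\le\sigma^2\sum_ih_i$, and Lemma 1 applies. $\blacksquare$

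\section{Estimation of the number of hidden units}
Let $a_n(k)\ge0$ be a penalty. The estimator $\hat k$ is the smallest minimizer of
\[
T_n(k)=\inf_{\theta\in\Theta_k}E_n(\theta)+a_n(k),
\]
with $\hat k=\infty$ if there is none. The separation from the smaller networks is
\[
\Delta_n=\inf\left\{\|f_\theta-f_{\theta^0}\|_n^2:\ \theta\in\Theta_k,\ k<k^0\right\},
\]
with $\Delta_n=\infty$ if $k^0=1$. Put $R_n=\max_{i\le n}|x_i|$. In (ii)--(iv) below, $d$, $B$, $\sigma$ and $\theta^0$ are fixed. For random inputs, the limits in (ii) and (iii) are in probability.

\head{Theorem}
{\it Let $K\le\infty$.
\begin{itemize}
\item[(i)] Assume {\bf (N$_\alpha$)}, let $t>0$, and define $\Gamma_t$ with $R=R_n$. Suppose that
\[
n\left(a_n(k)-a_n(k^0)\right)>\Gamma_t(k)\ \mbox{ for all }k>k^0,
\]
which holds whatever $k^0$ for $a_n(k)=k\Gamma_t(k)/n$. If $\Delta_n>2na_n(k^0)+4\Gamma_t(k^0)$, then $P(\hat k=k^0)\ge1-e^{-t}$.
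\item[(ii)] Assume {\bf (N$_\alpha$)} and take $a_n(k)=u_nk^{8/\alpha}/n$. If
\[
\frac{u_n}{(\log(2+R_n))^{2/\alpha}}\to\infty\quad\mbox{and}\quad\frac{u_n}{\Delta_n}\to0,
\]
then $P(\hat k=k^0)\to1$. For bounded inputs the first condition is just $u_n\to\infty$.
\item[(iii)] Assume {\bf (V)} and bounded inputs, and take $a_n(k)=u_ne^{k^3}/n$. If $u_n\to\infty$ and $u_n/\Delta_n\to0$, then $P(\hat k=k^0)\to1$. If $K<\infty$, the same holds for every penalty such that $n(a_n(k+1)-a_n(k))\to\infty$ for $k<K$ and $na_n(k^0)/\Delta_n\to0$.
\item[(iv)] Assume {\bf (N$_2$)}, i.i.d.\ pairs $(x_i,y_i)$, bounded inputs and $\liminf\Delta_n/n>0$ almost surely. Take $a_n(k)=u_nk^4/n$ with $u_n/\log\log n\to\infty$ and $u_n/n\to0$. Then almost surely $\hat k=k^0$ for all large $n$.
\end{itemize}}

\head{Proof}
We have $T_n(k^0)\le E_n(\theta^0)+a_n(k^0)$. For $k>k^0$ it follows that
\begin{equation}\label{over}
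n\left(T_n(k)-T_n(k^0)\right)\ge n\left(a_n(k)-a_n(k^0)\right)-V_n(k).
\end{equation}
For $k<k^0$ and $\theta\in\Theta_k$, the function $g=f_\theta-f_{\theta^0}$ belongs to $\mathcal G_{k^0}$, so $2\langle\varepsilon,g\rangle\le\frac12\|g\|_n^2+2W_{k^0}^2$. By (\ref{basic}),
\begin{equation}\label{under}
n\left(T_n(k)-T_n(k^0)\right)\ge\tfrac12\Delta_n-2W_{k^0}^2-na_n(k^0).
\end{equation}
If all these right-hand sides are positive, then $\hat k=k^0$.

(i) By (\ref{VW}), they are positive on the event of part (a) of the inequality.

(ii) For $k>k^0$ and $\gamma\ge1$,
\begin{equation}\label{gap}
k^\gamma-(k^0)^\gamma\ge k^\gamma/(k^0+1).
\end{equation}
For fixed $t$, the ratio of $\Gamma_t(k)$ to $k^{8/\alpha}(\log(2+R_n))^{2/\alpha}$ is bounded uniformly in $k$, $n$ and the inputs. So the conditions of (i) hold with probability tending to one, and $\limsup P(\hat k\ne k^0)\le e^{-t}$. Now let $t\to\infty$.

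(iii) Let $R$ bound the inputs. By (\ref{VW}), part (b) and Markov's inequality, the probability that the right-hand side of (\ref{over}) fails to be positive for some $k$ is, for large $n$, at most
\[
\sigma^2(1+BR)^d\sum_{k^0<k\le K}\frac{e^{C_0k^2d^3}}{n(a_n(k)-a_n(k^0))}.
\]
This tends to zero for both kinds of penalty. If $k^0>1$, then $na_n(k^0)\to\infty$, hence $\Delta_n\to\infty$. Since $W_{k^0}^2=O_P(1)$, the right-hand side of (\ref{under}) is positive with probability tending to one.

(iv) A mean of $m+1$ terms is the average of its leave-one-out means. Therefore $V_m(k)/m$, a supremum of means, is a reverse submartingale for the symmetric $\sigma$-fields. By part (a), $E\exp\left(V_n(k)/(2C_0\sigma^2)\right)\le2e^{H_k/2}$, and Doob's inequality gives
\[
P\left(\sup_{m\ge n}\frac nmV_m(k)>C_0\sigma^2(H_k+t)\right)\le2e^{-t/2}.
\]
Take $n=2^j$ and $t=2k+4\log j$, and sum over $j$ and $k$. By the Borel--Cantelli lemma, almost surely $\sup_{k>k^0}V_m(k)/k^4\le C'\log\log m$ for all large $m$, where $C'$ does not depend on $m$. With (\ref{gap}), this settles (\ref{over}). Part (a) with $t=2\log n$ gives $W_{k^0}^2=O(\log n)$ almost surely, which settles (\ref{under}). $\blacksquare$

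\medskip
Some condition on $\Delta_n$ is unavoidable, as in Wu \cite{Wu}. If $\Delta_n$ stays bounded and the noise is Gaussian, no test separates $f_{\theta^0}$ from the smaller networks with uniformly vanishing errors.

For i.i.d.\ inputs, the functions $\min(g^2,1)$, $g\in\mathcal G_{k^0}$, form a Glivenko--Cantelli class, by the pattern bound used in Lemma 2. Hence $\liminf\Delta_n/n>0$ almost surely, unless $f_{\theta^0}$ is a limit in probability of networks with fewer units. For compact sets $\Theta_k$, this is excluded when $k^0$ is the minimal number of units, as in \cite{R12}. So, for tanh units and bounded inputs, the last statement of (iii) contains the theorem of \cite{R12}, without its Donsker assumption.

The conclusion of \cite{R12} also raises the choice of $k$ for finite $n$ when the regression function is not an MLP. Since $W_k$ does not involve the true function, the usual model selection argument \cite{BBM} applies.

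\head{Corollary}
{\it Let $y_i=f(x_i)+\varepsilon_i$ for an arbitrary function $f$, with $|x_i|\le R$ and {\bf (N$_\alpha$)}. Let $a_n(k)=4\Gamma_t(k)/n$, and suppose that $(\hat k,\hat\theta)$ minimizes $E_n(\theta)+a_n(k)$ over $k$ and $\theta\in\Theta_k$. With probability at least $1-e^{-t}$,}
\[
\|f_{\hat\theta}-f\|_n^2\le\inf_k\inf_{\theta\in\Theta_k}\left(3\|f_\theta-f\|_n^2+16\Gamma_t(k)\right).
\]
\head{Proof}
Fix $k$ and $\theta\in\Theta_k$. Put $\hat\delta=\|f_{\hat\theta}-f\|_n$, $\delta=\|f_\theta-f\|_n$ and $W=W_{\max(k,\hat k)}$. By minimality,
\[
\hat\delta^2+4\Gamma_t(\hat k)\le\delta^2+4\Gamma_t(k)+2W(\hat\delta+\delta).
\]
The last term is at most $4W^2+(\hat\delta^2+\delta^2)/2$, and $W^2\le\Gamma_t(k)+\Gamma_t(\hat k)$ on the event of part (a). $\blacksquare$

\section{Two little examples}
Here $\Theta_k$ is restricted only by $|w_l|\le B$. Then (\ref{basic}) gives $V_n(k)\ge\langle\varepsilon,g\rangle^2/\|g\|_n^2$ for every such network $g$ with $k-k^0$ units and $\|g\|_n>0$.

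\subsection{The term in $\log(1+BR)$ is necessary}
We use localized bumps, an idea from \cite{Fuk}. Let $k\ge k^0+2$, let the noise be $\mathcal N(0,\sigma^2)$, and put $\psi(s)=\tanh(s+1)-\tanh(s-1)$. Choose an absolute constant $A$ such that $\sum_{l\in\mathbb Z\setminus\{0\}}\psi(Al)^2\le\psi(0)^2/3$. For $BR\ge2A$, take $n=\lfloor BR/A\rfloor$, a unit vector $w$, and
\[
x_i=\frac{Ai}Bw,\qquad g_i(x)=\psi(Bw^Tx-Ai).
\]
The normalized vector of values of $g_i$ has its $i$-th coordinate at least $\sqrt3/2$ and the others at most $1/2$. These $n$ vectors are thus $1/3$-separated, and Sudakov's inequality gives $EV_n(k)\ge c\sigma^2\log n\ge c\sigma^2\log(1+BR)$.

\subsection{Under (V) no polynomial bound exists}
Let $k=k^0+m$ with $m\ge1$, and $R=1$. For $c$ small enough, a random choice gives $n=\lfloor e^{c\min(m,d)}\rfloor\le4^m$ unit vectors with $|x_i^Tx_l|\le1/2$ for $i\ne l$. Choose $b$ with $\tanh^{(m)}(b)\ne0$. The $m$-th difference quotients at $0$ of $s\mapsto\tanh(b+sx_i^Tx)$ show that $g_i(x)=(x_i^Tx)^m$ is a limit of networks with $m$ units and small input weights. Moreover $g_i(x_i)=1$ and $\|g_i\|_n^2\le2$.

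Let $\varepsilon_i=\pm\sigma\sqrt n$ with probability $1/(2n)$ each, and $\varepsilon_i=0$ otherwise. With probability at least $1/e$, exactly one $\varepsilon_i$ is non-zero, and then $V_n(k)\ge\sigma^2n/2$. So $EV_n(k)/\sigma^2$ can be exponential in $\min(k-k^0,d)$.

\section{Conclusion}
For tanh units with bounded input weights, bounded inputs and noise with exponential moments, the overfitting is at most polynomial in the size of the network. This holds for every sample size, every position of the inputs and every true function, and it gives explicit penalties which need no maximal number of units.

The exponent $4$ is inherited from the bounds of Khovanskii and of Karpinski and Macintyre, and we do not claim that it is optimal. Nor have we evaluated $C_0$, so the results concern orders of magnitude rather than practical tuning. The assumptions on the noise exclude autoregressive models. It would be interesting to know whether $(kd)^4$ can be replaced by a quantity close to $kd$.

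\section*{Appendix: proof of Lemma 1}
Let $Q=\{z\in\mathbb C^d:|\mathrm{Re}\,z_a|\le2,\ |\mathrm{Im}\,z_a|\le2\mbox{ for all }a\}$. A \emph{$j$-slice} is obtained from $Q$ by freezing $d-j$ complex coordinates. In a given slice, $Q(\rho)$ is the cube where the $2j$ free real coordinates lie in $[-\rho,\rho]$. It has $4j$ faces of dimension $2j-1$.

\head{Proposition}
{\it Let $\mathcal G$ be a set of functions holomorphic near $Q$, which contains the positive constants and is stable under multiplication by them. Let $\beta\ge1$. Assume that, for every $j$-slice with $1\le j\le d$, every open face $F$ of a cube $Q(\rho)$ with $1\le\rho\le2$, and all $g_1,\dots,g_j\in\mathcal G$, the map
\begin{equation}\label{count}
(0,\infty)\times F\to\mathbb C^j,\qquad(t,z)\mapsto t\,(g_1(z),\dots,g_j(z))
\end{equation}
takes each value at no more than $\beta$ points with non-zero Jacobian. Then, for all $n$ and all points $x_1,\dots,x_n\in[-1,1]^d$,
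\[
\sum_{i=1}^n\sup_{g\in\mathcal G}\frac{|g(x_i)|^2}{\sum_l|g(x_l)|^2}\le\beta^{12d}(Cd)^{36d^2},
\]
with the convention $0/0=0$.}

\medskip
Step 1 below borrows from Gromov \cite{Gro} the use of the volume of a holomorphic graph. The iteration of Step 3 is the hole-filling device of Widman \cite{Wid}.

\head{Proof}
In Steps 1 to 3, $G=(g_1,\dots,g_N)\in\mathcal G^N$ has no zero on $Q$, and $N\ge2$. Put $U=G/|G|$ and $L=1+\log N$. For $J\subset\{1,\dots,N\}$, put $U_J=(U_l)_{l\in J}$ and $p_J=\prod_{l\in J}|U_l|^2$. Note that $\sum_{\#J=q}p_J\le1$ for each $q\ge1$.

Write $\omega=\frac{\mathrm i}2\sum_adz_a\wedge d\bar z_a$ for the Euclidean K\"ahler form, in any dimension. The pull-back of the Fubini--Study form is the non-negative form
\[
\Omega=\tfrac{\mathrm i}2\,\partial\bar\partial\log|G|^2=U^*\omega .
\]
The second equality follows by differentiating $\mathrm{Im}\sum_l\bar U_l\,dU_l=\mathrm{Im}\,\partial\log|G|^2$. On a $j$-slice, let
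\[
m(\rho)=\int_{Q(\rho)}\Omega^j/j!\,,
\]
with $m=1$ if $j=0$. This function is non-decreasing.

\medskip\noindent\emph{Step 1: suprema are bounded by volumes.}
Let $E$ be a compact subset of a $j$-slice, whose closed $r$-neighborhood $E_r$ in $\mathbb C^j$ stays in the slice. We claim that, for $1\le q\le j$,
\begin{equation}\label{mean}
\sum_{\#J=q}\max_Ep_J\le3^j\int_{E_r}(\Omega+r^{-2}\omega)^j .
\end{equation}
We use the mean value inequality: if $Y$ is a closed $j$-dimensional complex submanifold of an open unit ball, passing through its center $0$, and $f$ is holomorphic on $Y$, then
\[
|f(0)|^2\le\pi^{-j}\int_Y|f|^2\omega^j .
\]
Indeed $Y$ is minimal and $|f|^2$ is subharmonic on it; see \cite[Chapter 1]{CM}. The constant does not depend on the ambient dimension.

Fix $z^0\in E$ and let $\ell(z)=\sum_lg_l(z)\overline{U_l(z^0)}$. Where $\ell\ne0$, put
\[
v=G/\ell-U(z^0),\qquad\Psi(z)=\left((z-z^0)/r,\ v(z)\right).
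\]
Since $v$ is orthogonal to $U(z^0)$, we have $|G|^2=|\ell|^2(1+|v|^2)$. On the set $O=\{\ell\ne0,\ |\Psi|<1\}\subset E_r$, this gives $|\ell|^2\ge|G|^2/2$, so $\ell$ is bounded away from zero there. Hence the graph $\Psi(O)$ is a closed complex submanifold of the unit ball, and it contains $\Psi(z^0)=0$. On $O$,
\[
\Omega=\tfrac{\mathrm i}2\,\partial\bar\partial\log(1+|v|^2)\ge\frac{v^*\omega}{(1+|v|^2)^2}\ge\tfrac14v^*\omega,
\]
so $\Psi^*\omega\le4(\Omega+r^{-2}\omega)$. The holomorphic function $f=\ell^{-q}\prod_{l\in J}g_l$ satisfies $|f(z^0)|^2=p_J(z^0)$, and $|f|^2\le2^jp_J$ on $O$. Therefore
\[
p_J(z^0)\le(8/\pi)^j\int_{E_r}p_J\,(\Omega+r^{-2}\omega)^j .
\]
Taking the maximum over $z^0$ and summing over $J$ gives (\ref{mean}).

\medskip\noindent\emph{Step 2: volumes are bounded by suprema on the boundary.}
On a $j$-slice with $j\ge1$, let $1\le\rho\le2$ and $s_J=\max_{\partial Q(\rho)}p_J$. We claim that
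\begin{equation}\label{flux}
m(\rho)\le4j\beta\pi^jN^j\quad\mbox{and}\quad m(\rho)\le4j\beta(\pi eL)^j\Big(1+\sum_{\#J=j}s_J\Big).
\end{equation}
Let $\lambda$ be the volume form of $\mathbb C^j$. Expanding $(U^*\omega)^j$ gives
\[
m(\rho)=\sum_{\#J=j}\int_{Q(\rho)}U_J^*\lambda .
\]
Put $\Phi(t,z)=tU_J(z)$ and apply Stokes' theorem to the closed form $\Phi^*\lambda$ on $[0,1]\times Q(\rho)$. The face $t=0$ contributes nothing. So the term of index $J$ is at most the sum, over the $4j$ faces $F$, of the integrals of $|\mathrm{Jac}\,\Phi|$ on $(0,1)\times F$.

After the change of variable $t'=t/|G(z)|$, the restriction of $\Phi$ to $(0,1)\times F$ has the form (\ref{count}). The $N-j$ other functions have disappeared from it. By the area formula, each integral is thus at most $\beta$ times the volume of the image. The image lies in
\[
\Big\{\zeta\in\mathbb C^j:\ \max_l|\zeta_l|\le1,\ \prod_l|\zeta_l|^2\le s_J\Big\}.
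\]
This set has volume $\pi^jP(\xi_1\cdots\xi_j\le s_J)$, where the $\xi_l$ are independent and uniform on $[0,1]$. The first bound in (\ref{flux}) follows. Since $E\xi_l^{-(1-1/L)}=L$, Markov's inequality bounds the probability by $L^js_J^{1-1/L}$. By H\"older's inequality,
\[
\sum_Js_J^{1-1/L}\le N^{j/L}\Big(\sum_Js_J\Big)^{1-1/L}\le e^j\Big(1+\sum_Js_J\Big),
\]
which gives the second bound.

\medskip\noindent\emph{Step 3: iteration.}
Set
\[
A=4d\beta(52dL)^d,\qquad\nu=\left\lceil(1+A)\log(AN^d)\right\rceil,\qquad r=\frac1{4d\nu},
\]
\[
\tau=16r^{-2},\qquad\Lambda=2A\tau,\qquad\rho_j=2-\frac j{2d}.
\]
We show by induction on $j\le d$ that $m(\rho_j)\le\Lambda^j$ on every $j$-slice. This is true for $j=0$.

Suppose it true in all dimensions $l<j$, and let $S$ be a Borel subset of $Q(\rho_{j-1})$ in a $j$-slice. The form $\omega^{j-l}/(j-l)!$ is the sum of the volume forms of the $\binom jl$ sets of $j-l$ complex coordinates. Each complex coordinate ranges over a square of area at most $16$. So Fubini's theorem and the induction hypothesis give
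\begin{equation}\label{mixed}
\begin{split}
\int_S\frac{(\Omega+r^{-2}\omega)^j}{j!}&\le\int_S\frac{\Omega^j}{j!}+\sum_{l<j}\binom jl\tau^{j-l}\Lambda^l\\
&\le\int_S\frac{\Omega^j}{j!}+(2^j-1)\tau\Lambda^{j-1}.
\end{split}
\end{equation}
Let $\rho_j+r\le\rho\le\rho_{j-1}-r$. The $r$-neighborhood of $E=\partial Q(\rho)$ lies in the closed shell between $Q(\rho-r)$ and $Q(\rho+r)$. By (\ref{mean}) with $q=j$, and (\ref{mixed}),
\[
1+\sum_{\#J=j}s_J\le6^jj!\left(m(\rho+r)-m(\rho-r)+\tau\Lambda^{j-1}\right).
\]
We insert this in (\ref{flux}). Since $6\pi e<52$,
\[
m(\rho-r)\le m(\rho)\le A\left(m(\rho+r)-m(\rho-r)\right)+\tfrac12\Lambda^j,
\]
and therefore
\[
m(\rho-r)-\tfrac12\Lambda^j\le\frac A{1+A}\left(m(\rho+r)-\tfrac12\Lambda^j\right).
\]
As $\rho_{j-1}-\rho_j=2r\nu$, we can apply this $\nu$ times. The first bound in (\ref{flux}) gives $m(\rho_{j-1})\le AN^d$, so
\[
m(\rho_j)\le\tfrac12\Lambda^j+e^{-\nu/(1+A)}AN^d\le\tfrac12\Lambda^j+1\le\Lambda^j .
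\]
This ends the induction.

Now apply (\ref{mean}) and (\ref{mixed}) with $j=d$, $q=1$ and $E=Q(1)$, for which $E_r\subset Q(\rho_d)$. We obtain $\sum_l\max_{Q(1)}|U_l|^2\le(6d\Lambda)^d$. Since $\nu\le5A^2$ and $d^3\le A$, we have $6d\Lambda\le CA^6$. Moreover $A\le\beta(CdL)^d$ and $L^{6d^2}\le(12d^2)^{6d^2}\sqrt{eN}$. Hence
\begin{equation}\label{root}
\sum_{l=1}^N\max_{Q(1)}\frac{|g_l|^2}{|G|^2}\le A_0\sqrt N,\qquad A_0=\beta^{6d}(Cd)^{18d^2}.
\end{equation}

\medskip\noindent\emph{Step 4: removing $N$.}
For each $i\le n$, take any $g_i\in\mathcal G$ with $\sum_l|g_i(x_l)|^2=1$ and $\gamma_i:=|g_i(x_i)|^2>0$. It suffices to bound $\gamma=\sum_i\gamma_i$. For a non-empty $I\subset\{1,\dots,n\}$, apply (\ref{root}) to the $g_i$, $i\in I$, together with one positive constant, and let this constant tend to zero. We get
\[
\sum_{i\in I}\frac{\gamma_i}{\sum_{l\in I}|g_l(x_i)|^2}\le A_0\sqrt{2\,\#I},
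\]
which is also true for empty $I$. Now put each $i$ in $I$ independently, with probability $\gamma_i$. The right-hand side has mean at most $A_0\sqrt{2\gamma}$. By Jensen's inequality, then by the Cauchy--Schwarz inequality, the left-hand side has mean at least
\[
\sum_i\frac{\gamma_i^2}{\gamma_i+\sum_{l\ne i}\gamma_l|g_l(x_i)|^2}\ge\frac{\gamma^2}{2\gamma},
\]
because the denominators add up to at most $2\gamma$. Thus $\gamma\le8A_0^2$. $\blacksquare$

\head{Proof of Lemma 1}
The lower bound holds because $\mathcal D_k$ consists of unit vectors. For the upper bound, cover the ball of radius $R$ by at most $(1+2\sqrt dBR)^d$ cubes of half-side $1/(2\sqrt dB)$, and assign each input to one cube containing it. A leverage can only increase if it is computed from the inputs of its own cube. So it suffices to bound the sum of the leverages by $e^{Ck^2d^3}$ when all the inputs lie in one cube.

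Map this cube affinely onto $[-1,1]^d$. The functions of $\mathcal G_k$ become
\[
g(z)=c_0+\sum_{l=1}^{2k}c_l\tanh(v_l^Tz+b_l),\qquad\|v_l\|_1\le\tfrac12,
\]
with real parameters. Let $\mathcal G$ be the set of all such functions. On $Q$ the arguments of $\tanh$ have imaginary parts in $[-1,1]$, so these functions are holomorphic near $Q$.

To find $\beta$ we use Khovanskii's theorem (\cite{Kho}; see \cite[Theorem 3.1]{GV}). Let $\varphi_1,\dots,\varphi_q$ be analytic on an open box of $\mathbb R^p$, possibly unbounded. Assume that each partial derivative of $\varphi_l$ is a polynomial of degree at most $2$ in the coordinates and $\varphi_1,\dots,\varphi_l$. Then a system of $p$ polynomial equations of degree at most $\delta$ in the coordinates and the $\varphi_l$ has at most
\[
2^{q(q-1)/2}\,\delta^p\,\left(p(\delta+2)\right)^q
\]
non-degenerate solutions in the box.

On a face $F$, the argument of each unit is $s+\mathrm iy$, where $s$ and $y$ are real affine functions and $|y|\le1$. The functions $X=\tanh s$ and $Y=\tan y$ satisfy $dX=(1-X^2)ds$ and $dY=(1+Y^2)dy$, and
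\[
\tanh(s+\mathrm iy)=\frac{(X+\mathrm iY)(1-\mathrm iXY)}{1+X^2Y^2}.
\]
Multiply each equation $tg_l(z)=\zeta_l$ by its $2k$ positive denominators, which preserves the solutions and their non-degeneracy, and take real and imaginary parts. We obtain a system of the above type on $(0,\infty)\times F$, with $p=2j\le2d$, $q\le4kd$ and $\delta\le8k+1$. So the proposition applies with $\log\beta\le C(kd)^2$. It bounds the sum of the leverages by
\[
\exp\left(Ck^2d^3+36d^2\log(Cd)\right)\le e^{Ck^2d^3}.\qquad\blacksquare
\]

\end{document}
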